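\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]
  {\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}
  {\hfill$\Box$\end{trivlist}}

\def\Pstar{\mathcal{P}^\star}
\def\vx{\mathbf{x}}
\def\vp{\mathbf{p}}
\def\vb{\mathbf{b}}
\def\vu{\mathbf{u}}
\def\eps{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Universal Approximation for Testing Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Testing Bayesian Network chooses its parameters by comparing posteriors with thresholds. Choi, Wang and Darwiche showed that marginal queries on such networks can approximate every continuous function from $[0,1]^n$ to $[0,1]$. Their proof has three stages, which treat monotonic, univariate and multivariate functions in turn. In this paper, we replace these stages by one network with three layers, whose output is an average of numbers that are each close to the target value. The same network gives their $O(\lceil 1/\eps\rceil)$ bound on the number of nodes for monotonic functions. A variant lowers this bound to $O(\log(1/\eps))$.
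\end{abstract}

\begin{keyword}
testing Bayesian networks, testing arithmetic circuits, universal approximation
\end{keyword}

\end{frontmatter}

\section{Introduction}

There are two familiar ways to map observations to predictions in AI. One can build a model and query it, as with Bayesian networks \citep{Pearl88}, or one can fit the map directly, as with neural networks. The second way comes with a classical guarantee: any continuous function on the unit cube can be matched to any accuracy \citep{Cybenko89,Hornik89}. The first does not, since a marginal query is a quotient of multi-linear functions of the evidence \citep{Darwiche03}. \emph{Testing Bayesian Networks (TBNs)} were introduced to obtain the guarantee while keeping the model \citep{CD18,CWD19}, and the main theorem about them is that their queries are universal approximators. Later work has studied their independence properties \citep{Shen19} and their ability to compensate for modeling errors \citep{Huang21}.

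The only proof of this theorem that we know is the original one \citep[Theorem~1 and Appendix~B]{CWD19}, which has three stages. First, following \citet{Jones90}, a monotonic function is approximated by the fraction of active nodes in a layer of testing nodes, and a random selector turns this fraction into a probability. Next, a univariate function is split into monotonic pieces, whose networks are joined by a chain of switches. Finally, a multivariate function is cut into slices, whose networks are built by induction on the number of variables and joined by further chains.

Our observation is that this assembly is unnecessary. The testing nodes of the first stage already tell us roughly where the input lies, and a conditional probability table may hold an arbitrary probability for each state of its parents. One table can therefore store the function values, whatever the shape of the function or the number of its inputs. Our contribution is the resulting proof, which has no selector, no monotonic pieces, no chains and no induction.

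The ingredients are known. We use the testing node of \citet{CWD19} and, for monotonic functions, their placement of thresholds; both are verified below. Approximation by step functions on a grid is a standard route to universality for neural networks \citep{Lapedes87,Blum91}, and is described as a lookup table by \citet[Chapter~4]{Nielsen15}. \citet{Lukashchuk26} take a related route for factor graphs, through decision trees.

Section~\ref{sec:background} recalls the definitions and Section~\ref{sec:uat} gives the entire proof. Section~\ref{sec:size} discusses the size of the network, and Section~\ref{sec:conclusion} concludes. The appendix describes a smaller network, which the main proof does not use.

\section{Technical Background}
\label{sec:background}

The definitions in this section are those of \citet{CWD19}. All our nodes are binary, and a node $V$ has states $v$ and $\bar v$.

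\subsection{TBN Syntax and Semantics}

A TBN is a directed acyclic graph with a conditional probability table (CPT) at each node. The CPT of $V$ has one \emph{row} for each state $\vu$ of the parents of $V$. At a \emph{regular} node, the row holds a probability $\theta_{v|\vu}$, as in a Bayesian network (BN). At a \emph{testing} node, which cannot be a root, it holds a threshold $T_{\vu}\in[0,1]$ and two probabilities $\theta^+_{v|\vu}$ and $\theta^-_{v|\vu}$. State $\bar v$ always gets the complementary probability.

\emph{Soft evidence} $x\in[0,1]$ on a node $Z$ weights each instantiation of the network by $x$ if it contains $z$, and by $1-x$ otherwise. Normalizing gives the posterior $\Pstar$. Given evidence, the testing nodes are visited in topological order and each of their rows selects
\[
\theta_{v|\vu}=
\begin{cases}
\theta^+_{v|\vu} & \text{if } \Pstar(\vu)\ge T_{\vu},\\
\theta^-_{v|\vu} & \text{otherwise,}
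\end{cases}
\]
where $\Pstar(\vu)$ is computed from the CPTs and evidence at the ancestors of $V$. Queries are answered in the BN that results.

\subsection{TBN Queries as Functions}

We present an input $\vx=(x_1,\dots,x_n)\in[0,1]^n$ as soft evidence on roots $Z_1,\dots,Z_n$ with uniform priors. By Bayes' rule, this amounts to replacing the prior of $Z_i$ by $(x_i,1-x_i)$. In particular, the posterior used in a test agrees with the final one, since a marginal in a BN depends only on the CPTs of its nodes and their ancestors. The output is $\Pstar(y)$ for a designated node $Y$.

A \emph{Testing Arithmetic Circuit (TAC)} computes such an output from constants and the numbers $x_i$ and $1-x_i$. Its units are adders, multipliers and \emph{testing units,} which return one of two constants according to whether their input reaches a threshold.

\section{Expressiveness of Three-Layer TBNs}
\label{sec:uat}

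Suppose that two testing nodes report that $x\ge 0.3$ and that $x\le 0.4$. Their common child can respond by taking state $y$ with probability $f(0.35)$. This is a good answer provided the reports are true and $f$ varies little on $[0.3,0.4]$. The proof below applies this idea to all coordinates at once.

\begin{theorem}[\citealp{CWD19}]\label{theo:uat}
Let $f:[0,1]^n\to[0,1]$ be continuous and let $\eps>0$. There is a TBN with binary nodes, among them $Z_1,\dots,Z_n$ and $Y$, such that
\[
|\Pstar(y)-f(\vx)|\le\eps
\]
under every soft evidence $\vx\in[0,1]^n$ on $Z_1,\dots,Z_n$. If $n=1$ and $f$ is monotonic, then $\lceil 1/\eps\rceil+1$ nodes suffice.
\end{theorem}

\begin{proof}
Say that a set $S\subseteq[0,1]$ \emph{separates} points $\vx$ and $\vp$ if, for some $i$, an element of $S$ lies strictly between $x_i$ and $p_i$. Choose a finite $S$ such that
\begin{equation}\label{eq:cuts}
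|f(\vx)-f(\vp)|\le\eps\quad\text{whenever $S$ does not separate $\vx$ and $\vp$.}
\end{equation}
By uniform continuity, $S=\{\frac1N,\dots,\frac{N-1}N\}$ will do for large $N$.

The TBN has uniform roots $Z_1,\dots,Z_n$, a testing child $B_{it}$ of $Z_i$ for each $i$ and each $t\in S$, and a regular node $Y$ whose parents are all the $B_{it}$. Node $B_{it}$ has states $b,\bar b$ and the CPT
\begin{equation}\label{eq:cpt}
\begin{array}{c|c|cc}
\vu & T_{\vu} & \theta^+_{b|\vu} & \theta^-_{b|\vu}\\ \hline
z_i & t & 1 & 0\\
\bar z_i & 1-t & 0 & 1
\end{array}
\end{equation}
Say that a point $\vp$ \emph{satisfies} $B_{it}=b$ if $p_i\ge t$, and satisfies $B_{it}=\bar b$ if $p_i\le t$. For each instantiation $\vb$ of the testing nodes, fix a point $\vp_{\vb}\in[0,1]^n$ that satisfies all its states (any point, if there is none), and set $\theta_{y|\vb}=f(\vp_{\vb})$.

Now assert evidence $\vx$, so that $\Pstar(z_i)=x_i$ and $\Pstar(\bar z_i)=1-x_i$. The first row of \eqref{eq:cpt} forces $b$ if $x_i\ge t$ and $\bar b$ otherwise. The second forces $\bar b$ if $x_i\le t$ and $b$ otherwise. In all cases, $\vx$ satisfies the forced state. Hence, if $\Pstar(\vb)>0$, then $\vx$ satisfies $\vb$, and so does $\vp_{\vb}$. The two points are then not separated by $S$, and \eqref{eq:cuts} gives $|f(\vp_{\vb})-f(\vx)|\le\eps$. The average
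\begin{equation}\label{eq:average}
\Pstar(y)=\sum_{\vb}\Pstar(\vb)\,f(\vp_{\vb})
\end{equation}
is therefore within $\eps$ of $f(\vx)$.

For the bound on nodes, let $n=1$, let $f$ be monotonic and put $N=\lceil1/\eps\rceil$. Form $S$ from one preimage of each of the levels $\frac1N,\dots,\frac{N-1}N$ that $f$ attains. If $|f(x)-f(p)|>\eps$, some level lies strictly between $f(x)$ and $f(p)$. It is attained by continuity, and its chosen preimage lies strictly between $x$ and $p$ by monotonicity. So \eqref{eq:cuts} holds, and the TBN has $|S|+2\le N+1$ nodes.
\end{proof}

TACs are universal approximators as well, since \eqref{eq:average} is a TAC. Indeed, $\Pstar(\vb)$ is a sum of products of the numbers $x_i$, $1-x_i$ and the selected parameters, and each selected parameter is the output of a testing unit applied to $x_i$ or $1-x_i$.

Two points that need care in the original proof do not arise here. First, that proof pairs a strict test with a non-strict one, so that each testing node becomes independent of its parent even at a tie. We do not need this independence: when $x_i=t$, the input satisfies both states of $B_{it}$, so ties may be broken in any way. Second, a continuous function need not have finitely many monotonic pieces, as $x\sin^2(1/x)$ shows. The original construction reaches such a function only after a preliminary approximation, whereas \eqref{eq:cuts} applies to it directly.

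\section{The Size of the Construction}
\label{sec:size}

Any finite set $S$ satisfying \eqref{eq:cuts} gives a TBN with $n(|S|+1)+1$ nodes. This also recovers the size estimate of \citet[Appendix~B]{CWD19} for a continuous univariate function with $k$ monotonic pieces, which is linear in $k$. Take the $k-1$ breakpoints, together with the preimages chosen as above on each piece. Two points that no breakpoint separates lie in a common closed piece, so \eqref{eq:cuts} holds and $k\lceil1/\eps\rceil+1$ nodes suffice.

Counting nodes ignores the size of CPTs. Our output node has $2^{n|S|}$ rows. The output node in the first stage of the original proof has $N2^N$ rows for $N$ testing nodes, although its regular pattern allows a compact TAC. Large tables are not essential to our argument, since each input can be located in $S$ by binary search.

\begin{theorem}\label{theo:size}
Suppose that $S$ satisfies \eqref{eq:cuts} and that $|S|<2^m$ for an integer $m\ge1$. Then error $\eps$ is achieved by a TBN with $n(m+1)+1$ binary nodes and $O(2^{nm})$ parameters and thresholds, whose query is computed by a TAC of size $O(2^{nm})$.
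\end{theorem}

The proof is in \ref{sec:search}. For a continuous, monotonic $f(x)$ and $\eps<1$, we can take $m=\lceil\log_2(1/\eps)\rceil$. This gives $\lceil\log_2(1/\eps)\rceil+2$ nodes, with CPTs and a TAC of total size $O(1/\eps)$. In general, the CPTs and the TAC remain exponential in $n$, as does the original construction.

\section{Conclusion}
\label{sec:conclusion}

We proved that TBN queries are universal approximators using a single network, in which testing nodes locate the input and one CPT stores values of the target function. The argument rests on uniform continuity and on the fact that a testing node can be made to report only true inequalities. The known node bounds for monotonic and piecewise monotonic functions follow from the placement of the thresholds alone.

\appendix

\section{Locating Inputs by Binary Search}
\label{sec:search}

We prove Theorem~\ref{theo:size} by letting each threshold depend on the outcomes of earlier tests. This is similar to bit extraction in neural networks \citep{Bartlett98}.

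\begin{proof}
Adding points to $S$ preserves \eqref{eq:cuts}, so assume $|S|=2^m-1$ and store $S$ in a complete binary search tree. Read a sequence $c$ of states as a path from the root, where $b$ is a step towards larger points and $\bar b$ a step towards smaller ones. A path $c$ of length less than $m$ ends at a point $t_c\in S$. A number \emph{follows} a path if it is at least each point that the path leaves by $b$, and at most each point that the path leaves by $\bar b$. The numbers in $[0,1]$ that follow a path of length $m$ form a nonempty closed interval with no point of $S$ in its interior.

For each uniform root $Z_i$, create testing nodes $B_{i1},\dots,B_{im}$, where $B_{ij}$ has parents $Z_i,B_{i1},\dots,B_{i,j-1}$. Its rows for parent states $(z_i,c)$ and $(\bar z_i,c)$ are the two rows of \eqref{eq:cpt} with $t=t_c$. The parents of $Y$ are all the testing nodes. An instantiation $\vb$ of these nodes consists of $n$ paths $c_1,\dots,c_n$ of length $m$. Set $\theta_{y|\vb}=f(\vp_{\vb})$, where the $i$th coordinate of $\vp_{\vb}$ follows $c_i$ for every $i$.

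Assert evidence $\vx$. All selected parameters are $0$ or $1$, so in the selected BN each $B_{ij}$ is a function of $Z_i$. Hence $\Pstar(z_i,c)\in\{0,x_i\}$ and $\Pstar(\bar z_i,c)\in\{0,1-x_i\}$. A row whose parent state has positive posterior thus performs the same test as in Theorem~\ref{theo:uat}: it forces $b$ only if $x_i\ge t_c$, and $\bar b$ only if $x_i\le t_c$. A network instantiation of positive posterior uses only such rows. So if $\Pstar(\vb)>0$, then each $x_i$ follows $c_i$, and $S$ does not separate $\vx$ and $\vp_{\vb}$. The error bound follows from \eqref{eq:cuts} and \eqref{eq:average}.

Node $B_{ij}$ has $2^j$ rows and node $Y$ has $2^{nm}$. Since $n2^m\le2^{nm}$, there are $O(2^{nm})$ rows in total. For the TAC, start from $x_i$ and $1-x_i$ and compute $\Pstar(z_i,c)$ and $\Pstar(\bar z_i,c)$ for all paths $c$, in order of length. Each value needs one testing unit and one multiplier, and adding the two values gives $\Pstar(c)$. This takes $O(n2^m)$ units. Testing nodes under different roots are independent, so $\Pstar(\vb)=\prod_i\Pstar(c_i)$. If partial products are shared, these products and the sum \eqref{eq:average} take $O(2^{nm})$ further units.
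\end{proof}

\end{document}
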